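# The Critical Constant of Momentum-Based Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The momentum-based policy gradient methods IS-MBPG and HA-MBPG use a learning rate $\eta_t$ with two parameters $k,m$, and a momentum weight $\beta_{t+1}=c\eta_t^2$. Their analysis ties all three parameters to unknown constants of the problem. We ask which of these restrictions are real, and show that only the one on $c$ is. Let $\Lambda^2$ bound the variance of the momentum correction per unit squared step. If $c>\Lambda^2/2$, both methods converge at the rate $T^{-1/3}$, with no logarithmic factor, for all $k$ and $m$. The factor $1/2$ cannot be lowered. For any smaller factor we give a two-step MDP, satisfying all the usual assumptions, on which the output is asymptotically no better than a random policy, for every initial point and all $k$ and $m$. In the worst case, $c$ times the batch size must grow linearly with the horizon. The same proofs show that the critical constant of STORM for $\ell$-smooth losses is exactly $\ell^2/2$.

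## 1. Introduction

Policy gradient methods (Williams, 1992; Sutton et al., 2000) maximize the expected return $J(\theta)$ of a parametrized policy by stochastic gradient ascent. Their gradient estimates are noisy, and much work has gone into reducing this noise. Double-loop methods correct an old estimate by importance sampling (Papini et al., 2018; Xu et al., 2020) or by Hessian-vector products (Shen et al., 2019). The best of them find an $\epsilon$-stationary point from $O(\epsilon^{-3})$ trajectories.

Huang et al. (2020) put both corrections into the single-loop recursion of STORM and Hybrid-SGD (Cutkosky & Orabona, 2019; Tran-Dinh et al., 2019). The resulting methods, IS-MBPG and HA-MBPG, have three parameters $k,m,c$. Their theorems take $m$ large and $c$ at least of order $H^2$, where $H$ is the horizon. Their experiments take $c\in\{1,2\}$, with horizons up to $1000$ and main batch sizes of $50$ or $100$. This raises a question: *what happens when $c$ is smaller than the theory asks?*

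One might expect only a transient effect, because the learning rate tends to zero. This is the case for SGD, where a badly scaled decaying learning rate worsens the constant but preserves convergence (Yang et al., 2023). We show that momentum behaves differently. There is a critical value of $c$, and below it no choice of $k$ and $m$ helps.

**Table 1.** Conditions on $c$. The constants $L,B,G$ in the first three rows are those of the cited papers. Rates refer to the gradient norm of the output.

| Reference | Method | Condition on $c$ | $k,m$ | Conclusion |
|---|---|---|---|---|
| Cutkosky & Orabona (2019) | STORM | $28L^2+G^2/(7Lk^3)$ | tuned | $\tilde O(T^{-1/3})$ |
| Huang et al. (2020) | IS-MBPG | $104B^2+G^2/(3Lk^3)$ | tuned | $\tilde O(T^{-1/3})$ |
| Huang et al. (2020) | HA-MBPG | $52L^2+G^2/(3Lk^3)$ | tuned | $\tilde O(T^{-1/3})$ |
| Theorems 1, 2, 5 | all three | $c>\Lambda^2/2$ | arbitrary | $O(T^{-1/3})$ |
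| Theorems 4, 5 | all three | $c<\Lambda^2/2$ | arbitrary | failure in the worst case |

Later work has avoided tuning by changing the algorithm. STORM+ (Levy et al., 2021), META-STORM (Liu et al., 2022) and Ada-STORM (Jiang et al., 2024) use other step-size rules, and this line of work already gives the rate $T^{-1/3}$ without logarithms. The bound on the variance of importance weights has been removed by truncating steps (Zhang et al., 2021) and by defensive sampling (Paczolay et al., 2024; Cesani et al., 2026). Recent analyses of the unnormalized recursion give further sufficient conditions (Chayti & Jaggi, 2026; Jiang et al., 2026).

We know of no earlier proof that a lower bound on $c$ is necessary. The nearest results in spirit are the non-convergence examples and the phase transition for Adam (Reddi et al., 2018; Zhang et al., 2022). Those rest on a biased update direction, whereas all estimators here are unbiased.

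Several of our tools are borrowed. Lemma 2 is the descent inequality used for PAGE (Li et al., 2021), and $\Lambda$ is a version of the Hessian variance of Szlendak et al. (2022). Negative powers of the norm are classical Lyapunov functions for a noisy unstable equilibrium (Khasminskii, 2012; Baxendale, 1991). The comparison of a covariance's trace with twice its top eigenvalue appears in the transience criterion of Peres et al. (2013).

### Contributions

1) We prove that $c>\Lambda^2/2$ gives the rate $T^{-1/3}$ for the unmodified methods and all $k,m$. For non-adaptive learning rates the leading constant is explicit.

2) For IS-MBPG with a small initial learning rate, we replace $\Lambda$ by a local constant and drop the assumption on importance weights.

3) We prove that the factor $1/2$ is optimal. In our example the steps of IS-MBPG stay of constant size, those of HA-MBPG grow at least like $\exp(\lambda t^{1/3})$, and neither method learns.

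4) We determine the critical constant of STORM itself.

### Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $v^{(1)}$ for the first coordinate of $v$, and $\mathbb V[X]=\mathbb E\|X-\mathbb EX\|^2$. The subscript in $\mathbb E_t$ and $\mathbb V_t$ means conditioning on the first $t$ iterations, which determine $\theta_{t+1}$. Constants $C$ and $O(\cdot)$ may depend on the problem and the parameters, but never on $t$ or $T$.

## 2. Background

### 2.1 Reinforcement Learning

Consider an MDP with horizon $H$, discount $\gamma\in(0,1)$ and rewards $|\mathcal R(s,a)|\le R$. A policy $\pi_\theta$, $\theta\in\mathbb R^d$, induces a density $p(\tau|\theta)$ on trajectories $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1})$. The objective is
$$J(\theta)=\mathbb E_{\tau\sim p(\cdot|\theta)}\sum_{h<H}\gamma^h\mathcal R(s_h,a_h).$$
Its range $\Delta=\sup J-\inf J$ is finite.

### 2.2 Policy Gradient

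Let $\Phi(\tau|\theta)=\sum_h\sum_{j\ge h}\gamma^j\mathcal R(s_j,a_j)\log\pi_\theta(a_h|s_h)$. Under $p(\cdot|\theta)$, the standard unbiased estimators of $\nabla J(\theta)$ and $\nabla^2J(\theta)$ are
$$g(\tau|\theta)=\nabla\Phi(\tau|\theta),\qquad \hat\nabla^2(\theta,\tau)=g(\tau|\theta)\nabla\log p(\tau|\theta)^{\top}+\nabla^2\Phi(\tau|\theta).$$
The importance weight is $w(\tau|\vartheta,\theta)=p(\tau|\vartheta)/p(\tau|\theta)$. By the product rule,
$$\frac{\partial}{\partial\vartheta}\big[w(\tau|\vartheta,\theta)\,g(\tau|\vartheta)\big]=w(\tau|\vartheta,\theta)\,\hat\nabla^2(\vartheta,\tau).\tag{1}$$

## 3. Momentum-Based Policy Gradients

### 3.1 The Algorithms

We write the methods of Huang et al. (2020) as one recursion.

> **Algorithm 1.** Input: $T$, positive parameters $k,m,c$, batch size $b$, and $\theta_1$.
>
> Let $u_1$ be the mean of $g(\tau|\theta_1)$ over $b$ trajectories from $p(\cdot|\theta_1)$. For $t=1,\dots,T$:
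>
> 1. Set $\eta_t=k/(m+\sum_{i\le t}G_i^2)^{1/3}$ and $\beta_{t+1}=c\eta_t^2$.
> 2. Set $v_t=\eta_tu_t$ and $\theta_{t+1}=\theta_t+v_t$.
> 3. Let $(D_{t+1},\tilde g_{t+1})$ be the mean of $b$ independent copies of the pair $(D,\tilde g)$ below.
> 4. Set $u_{t+1}=(1-\beta_{t+1})(u_t+D_{t+1})+\beta_{t+1}\tilde g_{t+1}$.
>
> Output $\theta_\zeta$, with $\zeta$ uniform on $\{1,\dots,T\}$.

The *importance-sampling* (IS) pair draws $\tau\sim p(\cdot|\theta_{t+1})$ and sets
$$D=g(\tau|\theta_{t+1})-w(\tau|\theta_t,\theta_{t+1})g(\tau|\theta_t),\qquad \tilde g=g(\tau|\theta_{t+1}).$$
The *Hessian-aided* (HA) pair draws $\alpha$ uniformly from $[0,1]$ and $\tau\sim p(\cdot|\theta^\alpha)$, where $\theta^\alpha=\theta_t+\alpha v_t$. It sets
$$D=\hat\nabla^2(\theta^\alpha,\tau)v_t,\qquad \tilde g=w(\tau|\theta_{t+1},\theta^\alpha)g(\tau|\theta_{t+1}).$$

In the *adaptive* rule, $G_t$ is the norm of the batch mean of $g(\tau|\theta_t)$. This gives IS-MBPG and HA-MBPG. In the *non-adaptive* rule $G_t=1$, and the IS pair then gives IS-MBPG\*.

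Put $\eta_0=k/m^{1/3}$. Throughout, "all $k,m$" means all values with $c\eta_0^2\le1$, so that $\beta_t\le1$.

### 3.2 The Error Recursion

The error $e_t=u_t-\nabla J(\theta_t)$ satisfies
$$e_{t+1}=(1-\beta_{t+1})e_t+N_{t+1},\tag{2}$$
where
$$N_{t+1}=(1-\beta_{t+1})(D_{t+1}-\mathbb E_tD_{t+1})+\beta_{t+1}(\tilde g_{t+1}-\mathbb E_t\tilde g_{t+1}).$$
Let $\Lambda$ and $\sigma$ be the smallest constants such that, for all values of $\theta_t$ and $\theta_{t+1}$,
$$\mathbb V_t[D_{t+1}]\le\Lambda^2\|v_t\|^2,\qquad \mathbb V_t[\tilde g_{t+1}]\le\sigma^2 .$$
We also use the local constant
$$\Lambda_0^2=\frac1b\sup_{\theta,\ \|v\|=1}\mathbb V_{\tau\sim p(\cdot|\theta)}\big[\hat\nabla^2(\theta,\tau)v\big].$$

Here is the intuition for the threshold. Each step of (2) removes about $2c\eta_t^2\|e_t\|^2$ from the squared error and adds up to about $\Lambda^2\eta_t^2\|u_t\|^2$. In directions along which $J$ is constant, $u_t$ equals $e_t$. The two effects then carry the same factor $\eta_t^2$, so a smaller learning rate does not change which one wins.

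## 4. Convergence Analysis

All proofs are in Appendix A.

**Assumption 1.** The function $\log\pi_\theta(a|s)$ is twice continuously differentiable in $\theta$, with $\|\nabla\log\pi_\theta\|\le M_g$ and $\|\nabla^2\log\pi_\theta\|\le M_h$.

**Assumption 2.** For all $\theta,\vartheta$, we have $\mathbb V_{\tau\sim p(\cdot|\theta)}[w(\tau|\vartheta,\theta)]\le W$.

These are the assumptions of Huang et al. (2020). Their remaining assumption, bounded gradient variance, follows from Assumption 1. Define
$$G=\frac{M_gR}{(1-\gamma)^2},\qquad \hat L=\frac{M_hR}{(1-\gamma)^2},\qquad L=\hat L+GM_g\sqrt H .$$

**Proposition 1.** *Under Assumption 1:*

1) *$\|g(\tau|\theta)\|\le G$ and $\mathbb E\|\hat\nabla^2(\theta,\tau)v\|^2\le L^2\|v\|^2$. Hence $J$ is $L$-smooth, $b\Lambda_0^2\le L^2$, and $b\Lambda^2\le L^2$ for the HA pair.*
2) *If Assumption 2 also holds, then $\Lambda$ and $\sigma$ are finite for both pairs.*

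### 4.1 Convergence Analysis with Non-Adaptive Learning Rates

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $c>\Lambda^2/2$. For either pair, the non-adaptive rule and all $k,m$,*
$$\limsup_{T\to\infty}\ T^{2/3}\,\mathbb E\|\nabla J(\theta_\zeta)\|^2\le\frac{2\Delta}{k}+\frac{3k^2c^2\sigma^2}{2c-\Lambda^2}.$$

**Remark 1.** The sample complexity is $O(\epsilon^{-3})$, with no logarithmic factor. The bound does not involve $m$. It is smallest at $c=\Lambda^2$, which is twice the critical value.

### 4.2 Convergence Analysis with Adaptive Learning Rates

Here we need $G_t$ to reflect the size of the gradient that is used:
$$\mathbb E_t\|\tilde g_{t+1}\|^2\le\Gamma\,\mathbb E_tG_{t+1}^2\quad\text{for some constant }\Gamma.\tag{3}$$
For IS-MBPG this holds with $\Gamma=1$. For HA-MBPG it holds, for example, if $\mathbb E_tG_{t+1}^2$ is bounded away from zero.

**Theorem 2.** *Let Assumptions 1 and 2 and condition (3) hold, and let $c>\Lambda^2/2$. Use either pair with the adaptive rule. For all $k,m$ and every $\delta>0$, there is an event $\Omega$ of probability at least $1-\delta$ such that*
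$$\mathbb E\big[\mathbf 1_\Omega\|\nabla J(\theta_\zeta)\|^2\big]=O(T^{-2/3}).\tag{4}$$
*In particular, $\mathbb E\|\nabla J(\theta_\zeta)\|\to0$. If $m$ is large enough, (4) holds without the indicator.*

### 4.3 Convergence Analysis without Bounded Weight Variance

**Theorem 3.** *Let only Assumption 1 hold, and let $c>\Lambda_0^2/2$. For IS-MBPG and IS-MBPG\* and all $k,m$, (4) holds on an event of probability at least $1-Cm^{-2/3}$, where $C$ does not depend on $m$.*

**Remark 2.** The variance of the Hessian estimator thus governs IS-MBPG too, although that method computes no Hessian. By Proposition 1, $cb>L^2/2$ suffices. This bound is linear in $H$ and does not involve $W$.

## 5. Non-Convergence Analysis

### 5.1 Setup

Fix $d\ge6$, $H\ge2$, $R>0$ and $\rho\in(0,\frac12]$. A state is a unit vector $s\in\mathbb R^d$ together with a label. An action is an angle $a\in[0,2\pi)$. The policy is linear with circular noise:
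$$\pi_\theta(a|s)=f(a-\langle s,\theta\rangle),\qquad f(\psi)=\frac{1+\rho\cos\psi}{2\pi}.$$
There are three labels.

- With probability $d^{-2}$, the initial state is a *signal* state. Here $s=(1,0,\dots,0)$ and the reward is $R\operatorname{sgn}\cos a$.
- Otherwise it is a *noise* state. Here $s$ is uniform on the sphere and the reward is $R\operatorname{sgn}\cos2a$.
- All later states are *idle*. They have independent uniform $s$ and reward zero.

A noise state has expected reward zero under every $\theta$. Therefore
$$J(\theta)=A\cos\theta^{(1)},\qquad A=\frac{2\rho R}{\pi d^2}.$$
Assumption 1 holds with $M_g=1$ and $M_h=2$. All weights lie between $(\frac{1-\rho}{1+\rho})^H$ and its reciprocal, so Assumption 2 holds. Put
$$I_\pm=\frac{\rho^2}{2(1\mp\rho)},\qquad \nu_\pm=I_\pm+(H-1)I_\pm^2,$$
$$c_-=\frac{R^2\nu_-}{2b}\cdot\frac{(1-d^{-2})(d-5)}{d(d+2)},\qquad c_+=\frac{R^2\nu_+}{2b}\cdot\frac{d+1}{d^2}.$$

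### 5.2 Results

**Theorem 4.** *For this MDP:*

1) *Condition (3) holds and $\Lambda_0^2/2\le c_+$. Also $\Lambda^2/2\le c_+$ for the HA pair, and for the IS pair when $H=2$.*
2) *Let $0<c<c_-$. For either pair, either learning-rate rule, every $\theta_1$ and all $k,m$, the angle $\theta^{(1)}_\zeta \bmod 2\pi$ converges in law to the uniform distribution. Consequently*
$$\mathbb EJ(\theta_\zeta)\to0,\qquad \mathbb E\|\nabla J(\theta_\zeta)\|\to\frac2\pi\max_\theta\|\nabla J(\theta)\| .$$
3) *In the setting of 2), the HA steps almost surely satisfy $\|v_t\|\ge\exp(\lambda t^{1/3})$ for all large $t$, with a constant $\lambda>0$. The IS steps satisfy*
$$\sup_T\mathbb E\|v_\zeta\|^2<\infty,\qquad \lim_{\delta\downarrow0}\limsup_{T\to\infty}\mathbb P(\|v_\zeta\|\le\delta)=0 .$$

**Remark 3 (the factor $1/2$ is optimal).** We have
$$\frac{c_-}{c_+}\ge\frac{(d-1)(d-5)}{d(d+2)}\Big(\frac{1-\rho}{1+\rho}\Big)^2,$$
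and the right side tends to $1$ as $d\to\infty$ and $\rho\to0$. Given any $c<\ell^2/2$, take $H=2$ and choose $d,\rho$ so that this ratio exceeds $2c/\ell^2$. Then choose $R$ so that $c_+=\ell^2/2$. The MDP has $\Lambda,\Lambda_0\le\ell$, and both methods fail on it. For small $\rho$ all weights are close to $1$, so clipping them to a prescribed neighborhood of $1$ changes nothing.

**Remark 4 (batch size and horizon).** Take $d=6$, $R=1$ and $\rho=\frac12$. Both methods fail whenever $cb\le H/15000$. With Remark 2, this shows that for fixed $\gamma$ the worst-case critical value of $cb$ is $\Theta(H)$. If $c$ is held fixed, the batch size must therefore grow with the horizon.

**Remark 5.** Plain policy gradient solves this problem with the same non-adaptive learning rates, for all $k,m$. Indeed, smoothness gives $\sum_{t\le T}\mathbb E\|\nabla J(\theta_t)\|^2\le\Delta/\eta_T+\frac12LG^2\sum_{t\le T}\eta_t=o(T)$.

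STORM is Algorithm 1 with $b=1$ for an objective $J(\theta)=\mathbb E_\xi F(\theta,\xi)$. It uses $\tilde g=\nabla F(\theta_{t+1},\xi)$ and $D=\tilde g-\nabla F(\theta_t,\xi)$.

**Theorem 5.** *Consider problems with bounded $J$, uniformly bounded $\nabla F$, and $\ell$-smooth $F(\cdot,\xi)$.*

1) *If $c>\ell^2/2$, the conclusions of Theorems 1 and 2 hold for STORM on every such problem.*
2) *If $0<c<\ell^2/2$, there is such a problem, with nonconstant $J$, on which $\mathbb E\|\nabla J(\theta_\zeta)\|\to\frac2\pi\max_\theta\|\nabla J(\theta)\|$ for either learning-rate rule, every $\theta_1$ and all $k,m$.*

## 6. Conclusion

Of the three parameters of momentum-based policy gradient, only $c$ needs a problem-dependent restriction for convergence. Its worst-case critical value is $\Lambda^2/2$. Above this value the usual rate holds, and below it the methods can fail to learn at all. Particular problems may tolerate a smaller $c$, and we do not settle the boundary case $c=\Lambda^2/2$.

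## References

- Baxendale, P. Invariant measures for nonlinear stochastic differential equations. In *Lyapunov Exponents*, Springer, 1991.
- Cesani, L., Papini, M., Restelli, M. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.
- Chayti, E. M., Jaggi, M. Randomized momentum transport with cheap predictors. arXiv:2610.13789, 2026.
- Cutkosky, A., Orabona, F. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.
- Huang, F., Gao, S., Pei, J., Huang, H. Momentum-based policy gradient methods. ICML, 2020.
- Jiang, W., et al. Adaptive variance reduction for stochastic optimization under weaker assumptions. NeurIPS, 2024.
- Jiang, W., et al. Convergence analysis of STORM under different geometries. arXiv:2610.01599, 2026.
- Khasminskii, R. *Stochastic Stability of Differential Equations*, 2nd ed. Springer, 2012.
- Levy, K., Kavis, A., Cevher, V. STORM+: Fully adaptive SGD with recursive momentum for nonconvex optimization. NeurIPS, 2021.
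- Li, Z., Bao, H., Zhang, X., Richtárik, P. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.
- Liu, Z., et al. META-STORM: Generalized fully-adaptive variance reduced SGD for unbounded functions. Preprint, 2022.
- Paczolay, G., et al. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. *Machine Learning*, 2024.
- Papini, M., et al. Stochastic variance-reduced policy gradient. ICML, 2018.
- Peres, Y., Popov, S., Sousi, P. On recurrence and transience of self-interacting random walks. *Bull. Braz. Math. Soc.*, 2013.
- Reddi, S., Kale, S., Kumar, S. On the convergence of Adam and beyond. ICLR, 2018.
- Shen, Z., et al. Hessian aided policy gradient. ICML, 2019.
- Sutton, R., et al. Policy gradient methods for reinforcement learning with function approximation. NIPS, 2000.
- Szlendak, R., Tyurin, A., Richtárik, P. Permutation compressors for provably faster distributed nonconvex optimization. ICLR, 2022.
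- Tran-Dinh, Q., et al. Hybrid stochastic gradient descent algorithms for stochastic nonconvex optimization. Preprint, 2019.
- Williams, R. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.
- Xu, P., Gao, F., Gu, Q. Sample efficient policy gradient methods with recursive variance reduction. ICLR, 2020.
- Yang, J., Li, X., Fatkhullin, I., He, N. Two sides of one coin: the limits of untuned SGD and the power of adaptive methods. NeurIPS, 2023.
- Zhang, J., et al. On the convergence and sample efficiency of variance-reduced policy gradient method. NeurIPS, 2021.
- Zhang, Y., et al. Adam can converge without any modification on update rules. NeurIPS, 2022.

## A. Supplementary Materials

We write $J_t=J(\theta_t)$ and $\nabla J_t=\nabla J(\theta_t)$. We first prove Proposition 1 and three lemmas.

*Proof of Proposition 1.* Summing the discounts gives $\|g\|\le G$ and $\|\nabla^2\Phi\|\le\hat L$. The per-step scores are martingale differences, so $\mathbb E\langle\nabla\log p,v\rangle^2\le HM_g^2\|v\|^2$. This proves 1).

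For 2), both pairs have $\sigma^2\le(W+1)G^2$. The IS pair satisfies $\|D\|\le\hat L\|v_t\|+G|w-1|$, with $|\log w|\le HM_g\|v_t\|$. If $HM_g\|v_t\|\le1$, then $|w-1|\le2HM_g\|v_t\|$. Otherwise $\mathbb E(w-1)^2\le W\le WH^2M_g^2\|v_t\|^2$. ∎

We often use summation by parts. If a sequence $a_t$ stays in an interval of length $a$, and $\omega_t>0$ is nondecreasing, then
$$\sum_{t=t_0}^T\omega_t(a_{t+1}-a_t)\le a\,\omega_T.\tag{5}$$

**Lemma 1.** *Let $K_0=\max(1,G^2)/k^3$. Under either rule, $\eta_t^{-1}\le Ct^{1/3}$ and $\eta_t^3\le(1+K_0\eta_0^3)\eta_{t+1}^3$. Moreover,*
$$0\le\eta_t^{-j}-\eta_{t-1}^{-j}\le K_0\eta_t^{3-j}\quad(j=1,2),\qquad 1-K_0\eta_t^3\le\frac{\eta_{t+1}}{\eta_t}\le1,$$
$$\sum_{t\le T}\eta_t^2G_{t+1}^2\le CT^{1/3},\qquad \sum_{t\ge1}\eta_t^6G_{t+1}^2\le(1+K_0\eta_0^3)^2k^3\eta_0^3 .$$

*Proof.* We have $\eta_t^{-3}-\eta_{t-1}^{-3}=G_t^2/k^3\in[0,K_0]$, which gives the first two claims. The next two follow from $x^j-y^j\le(x^3-y^3)/x^{3-j}$ for $x\ge y>0$. In the sums, replace $\eta_t$ by $\eta_{t+1}$ using the second claim. They then telescope, because $(x^3-y^3)/x^2\le3(x-y)$ and $(x^3-y^3)/x^6\le y^{-3}-x^{-3}$. ∎

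**Lemma 2.** *We have*
$$\|e_t\|^2\ge\|\nabla J_t\|^2+(1-L\eta_t)\|u_t\|^2-\frac2{\eta_t}(J_{t+1}-J_t).$$

*Proof.* Expand $\|u_t-\nabla J_t\|^2$, and use $J_{t+1}\ge J_t+\eta_t\langle\nabla J_t,u_t\rangle-\frac L2\eta_t^2\|u_t\|^2$. ∎

**Lemma 3.** *Let $\bar\Lambda^2<a'<a<2c$. There is $\eta_*>0$, independent of $m$, with the following property. Suppose that $\eta_t\le\eta_*$, $\mathbb V_t[D_{t+1}]\le\bar\Lambda^2\|v_t\|^2$ and $\mathbb V_t[\tilde g_{t+1}]\le\sigma_t^2$. Then for $j=1,2$,*
$$\mathbb E_t\frac{\|e_{t+1}\|^2}{\eta_t^j}-\frac{\|e_t\|^2}{\eta_{t-1}^j}\le\eta_t^{2-j}\Big[-a\|\nabla J_t\|^2+\frac{2a}{\eta_t}(J_{t+1}-J_t)+\frac{a'c^2\eta_t^2\sigma_t^2}{a'-\bar\Lambda^2}\Big].\tag{6}$$

*Proof.* By (2) and Minkowski's inequality,
$$\mathbb E_t\|e_{t+1}\|^2\le(1-c\eta_t^2)^2\|e_t\|^2+\eta_t^2\big(c\eta_t\sigma_t+\bar\Lambda\|u_t\|\big)^2.\tag{7}$$
By Lemma 1, the left side of (6) is therefore at most $\eta_t^{2-j}$ times
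$$(-2c+c^2\eta_t^2+K_0\eta_t)\|e_t\|^2+\big(c\eta_t\sigma_t+\bar\Lambda\|u_t\|\big)^2 .$$
Choose $\eta_*$ so that the first coefficient is at most $-a$ and $a(1-L\eta_*)\ge a'$. Apply Lemma 2. The terms in $\|u_t\|$ are then bounded using
$$\max_x\big\{(y+\bar\Lambda x)^2-a'x^2\big\}=\frac{a'y^2}{a'-\bar\Lambda^2}.\qquad∎$$

### A.1 Convergence above the Critical Constant

*Proof of Theorem 1.* Inequality (7) holds at every $t$ with $\bar\Lambda=\Lambda$ and $\sigma_t=\sigma$. Hence $\mathbb E\|e_t\|^2$ is finite for every $t$.

Sum (6) with $j=2$, starting from the first $t$ with $\eta_t\le\eta_*$. By (5) and $\sum_{t\le T}\eta_t^2\le3k^2T^{1/3}$,
$$\sum_{t\le T}\mathbb E\|\nabla J_t\|^2\le C+\frac{2\Delta(m+T)^{1/3}}k+\frac{3k^2c^2\sigma^2}{a'-\Lambda^2}T^{1/3}.$$
Divide by $T^{1/3}$, let $T\to\infty$, and then let $a'\uparrow2c$. ∎

*Proof of Theorem 2.* Use Lemma 3 with $\bar\Lambda=\Lambda$ and $\sigma_t^2=\Gamma\mathbb E_tG_{t+1}^2$. Let $S=\min\{t\ge1:\eta_t\le\eta_*\}$, which may be infinite.

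By (3), $\|\nabla J_{t+1}\|^2\le\Gamma\mathbb E_tG_{t+1}^2$. The event $\{t+1\le S\}$ is known after iteration $t$, so
$$\mathbb E\sum_{t\le S}\|\nabla J_t\|^2\le G^2+\Gamma\,\mathbb E\sum_{t\le S}G_t^2\le G^2+\Gamma(k^3\eta_*^{-3}+G^2).$$

Let $\Omega_M$ be the event that $S=\infty$ or $\|e_S\|\le M$. Multiply (6), with $j=2$, by the indicator of $\{S\le t,\ \|e_S\|\le M\}$, and sum over $t\le T$. By (5) and Lemma 1,
$$\mathbb E\Big[\mathbf 1_{\Omega_M}\sum_{S\le t\le T}\|\nabla J_t\|^2\Big]\le C(M^2+T^{1/3}).$$
The two displays give (4) on $\Omega_M$, and $\mathbb P(\Omega_M)\to1$ as $M\to\infty$. Since $\nabla J$ is bounded, $\mathbb E\|\nabla J(\theta_\zeta)\|\to0$. If $\eta_0\le\eta_*$, then $S=1$ and $\Omega_{2G}$ has probability one. ∎

*Proof of Theorem 3.* By (1), a single IS correction equals
$$D=\int_0^1w(\tau|\theta^\alpha,\theta_{t+1})\,\hat\nabla^2(\theta^\alpha,\tau)v_t\,d\alpha .$$
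The integrand has mean $\nabla^2J(\theta^\alpha)v_t$. By a change of measure, its second moment is at most
$$e^{HM_g\|v_t\|}\,\mathbb E_{\tau\sim p(\cdot|\theta^\alpha)}\|\hat\nabla^2(\theta^\alpha,\tau)v_t\|^2.$$
Since variance is convex,
$$\mathbb V_t[D_{t+1}]\le\big(\Lambda_0^2+(e^{HM_g\|v_t\|}-1)L^2\big)\|v_t\|^2 .$$

Fix $\bar\Lambda^2\in(\Lambda_0^2,2c)$. Choose $r>0$ so that the bracket is at most $\bar\Lambda^2$ when $\|v_t\|\le r$, and let $S=\min\{t:\|v_t\|>r\}$. We may assume $\eta_0\le\min(\eta_*,r/(2G))$, since for smaller $m$ the claim is vacuous once $C$ is large. Lemma 3 then applies for $t<S$, with $\sigma_t^2=\max(1,G^2)\mathbb E_tG_{t+1}^2$.

Define
$$Y_t=\eta_{t-1}^3\Big(\frac{\|e_t\|^2}{\eta_{t-1}}+2a(\sup J-J_t)\Big)\ge0 .$$
For $t<S$, inequality (6) with $j=1$ gives $\mathbb E_tY_{t+1}\le Y_t+C\eta_t^6\sigma_t^2$. Lemma 1 now gives $\mathbb EY_{S\wedge T}\le C\eta_0^2$, with $C$ independent of $m$.

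If $S<\infty$, then $\eta_S\|e_S\|\ge r-\eta_0G\ge r/2$, so $Y_S\ge r^2/4$. Thus $\mathbb P(S<\infty)\le Cm^{-2/3}$. Finally, summing (6) with $j=2$ over $t\le\min(S-1,T)$ gives (4) on $\{S=\infty\}$. ∎

### A.2 An Instability Criterion

In this subsection $J(\theta)=A\cos\theta^{(1)}$ up to an additive constant, and $P$ is the projection onto the last $d-1$ coordinates. Define
$$z_t=\eta_te_t,\qquad x_t=z_t^{(1)},\qquad y_t=Pz_t=Pv_t,\qquad r_t^2=\|v_t\|^2+\eta_t^4 .$$
Note that $|x_t-v_t^{(1)}|\le A\eta_t$. Let $\Sigma_t$ be the conditional covariance matrix of $PN_{t+1}$, and put
$$\chi(\Sigma)=\tfrac12\operatorname{tr}\Sigma-\lambda_{\max}(\Sigma).$$

We use a switch $\iota\in\{0,1\}$, which will be $0$ for HA and $1$ for IS and STORM. Consider the following conditions, with constants $K,\kappa>0$.

- **(C1)** $\eta_t\to0$ almost surely, $\|\tilde g_t\|\le K$, and $\|D_{t+1}\|\le K\|v_t\|$.
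- **(C2)** $\chi(\Sigma_t)\ge c\|v_t\|^2+\kappa r_t^2$ whenever $\eta_t+\iota r_t$ is below a fixed positive constant.
- **(C3)** $\|D_{t+1}\|\le K$ and $\mathbb V_t[D_{t+1}^{(1)}]\ge\kappa\min(\|v_t\|^2,1)$.

Write $\varrho_t=\eta_{t+1}/\eta_t=1-O(\eta_t^3)$. By (2),
$$z_{t+1}=\varrho_t\big((1-\beta_{t+1})z_t+\eta_tN_{t+1}\big).\tag{8}$$
Condition (C1) and the update of $u_t$ give
$$\|N_{t+1}\|\le Cr_t,\qquad \|v_{t+1}-v_t\|\le C\eta_tr_t,\qquad |r_{t+1}-r_t|\le C\eta_tr_t.\tag{9}$$

Our Lyapunov function is a negative power of
$$X_t=\|y_t\|^2+\eta_t^{4/3}r_t^2+\iota x_t^6 .$$
The second term keeps relative increments small when $y_t$ is near zero. When $\iota=1$, the third term keeps $X_t$ away from zero outside the region covered by (C2).

**Lemma 4.** *Under (C1) and (C2), there are $q,\lambda,\bar\eta,\bar r>0$ such that, whenever $\eta_t\le\bar\eta$ and $\iota r_t\le\bar r$,*
$$\mathbb E_tX_{t+1}^{-q}\le(1-\lambda\eta_t^2)X_t^{-q}.$$

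*Proof.* Drop the index $t$, write $N=N_{t+1}$, and assume $\eta\le1$ and $\iota r\le1$. By (8) and (9),
$$\|y_{t+1}\|^2-\|y\|^2=2\eta\langle y,PN\rangle+\eta^2\|PN\|^2-2c\eta^2\|y\|^2+O(\eta^3r^2).$$
The second term of $X$ changes by $O(\eta^{7/3}r^2)$.

If $\iota=1$, then $|x|\le r+A\eta\le C\sqrt r$, and $x_{t+1}-x=\eta N^{(1)}+O(\eta^2\sqrt r)$. Hence
$$x_{t+1}^6-x^6=6\eta x^5N^{(1)}+O(\eta^2r^3).$$

Put $\omega=\eta^{1/3}+\iota r$. Adding the three changes gives
$$X_{t+1}-X=M+\eta^2\|PN\|^2-2c\eta^2\|y\|^2+O(\omega\eta^2r^2),$$
where $M=2\eta\langle y,PN\rangle+6\iota\eta x^5N^{(1)}$ has conditional mean zero. Since $\|y\|\le\sqrt X$ and $\iota|x|^5\le C\iota r\sqrt X$,
$$|M|\le C\eta r\sqrt X,\qquad \mathbb E_tM^2\le4\eta^2X\lambda_{\max}(\Sigma)+C\omega\eta^2r^2X .$$

Let $h=(X_{t+1}-X)/X$ and $\mu=\eta r/\sqrt X$. By the definition of $X$, we have $\mu\le\eta^{1/3}$. The bounds above give $|h|\le C\mu$ and
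$$\mathbb E_th\ge\frac{\eta^2}X\big(\operatorname{tr}\Sigma-2c\|y\|^2\big)-C\omega\mu^2,\qquad \mathbb E_th^2\le\frac{4\eta^2}X\lambda_{\max}(\Sigma)+C\omega\mu^2 .$$

For $0<q\le1$ and $|h|\le\frac12$, we have $(1+h)^{-q}\le1-qh+\frac{q(q+1)}2h^2+C|h|^3$. So for small $\eta$,
$$\mathbb E_t(1+h)^{-q}\le1-\frac{2q\eta^2}{X}\big(\chi(\Sigma)-c\|y\|^2-q\lambda_{\max}(\Sigma)\big)+C\omega\mu^2 .$$

By (9), $\lambda_{\max}(\Sigma)\le Cr^2$. Fix $q$ so small that (C2) makes the bracket at least $\kappa r^2/2$. Then choose $\bar\eta,\bar r$ so small that $C\omega\le q\kappa/2$ and $X\le3r^2$. The right side is at most $1-q\kappa\mu^2/2\le1-q\kappa\eta^2/6$. ∎

**Lemma 5.** *Under (C1) and (C2) with $\iota=0$, there is $\lambda'>0$ such that almost surely $\|v_t\|\ge\exp(\lambda't^{1/3})$ for all large $t$.*

*Proof.* Let $S$ be the first time at which $\eta_t\le\bar\eta$. It is almost surely finite. By Lemma 4, the process $X_t^{-q}\exp(\lambda\sum_{S\le i<t}\eta_i^2)$ is a nonnegative supermartingale from time $S$ on, so it is almost surely bounded. Now use $\eta_i^2\ge i^{-2/3}/C$ and $X_t\le3(\|v_t\|^2+\eta_t^4)$. ∎

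**Lemma 6.** *Under (C1)–(C3) with $\iota=1$, we have $\sup_T\mathbb E\|v_\zeta\|^2<\infty$ and, for $\delta\in(0,1)$,*
$$\limsup_{T\to\infty}\mathbb P(\|v_\zeta\|\le\delta)\le C\delta^{2q}.$$

*Proof.* The noise $N_{t+1}$ is now bounded. Decrease $\lambda$ so that $\lambda\le c$. We claim that at every step
$$\mathbb E_tX_{t+1}^{-q}\le(1-\lambda\eta_t^2)X_t^{-q}+C\eta_t^2.\tag{10}$$
If $\eta_t>\bar\eta$, this holds because $X_{t+1}\ge\eta_{t+1}^{16/3}$ is bounded below. If $\eta_t\le\bar\eta$ and $r_t\le\bar r$, it follows from Lemma 4.

Suppose then that $\eta_t\le\bar\eta$ and $r_t>\bar r$. Put
$$\tilde z=z_t+\frac{\eta_tN_{t+1}}{1-\beta_{t+1}},\qquad Q(z)=\|Pz\|^2+(z^{(1)})^6,\qquad l=\eta_t^{4/3}r_t^2 .$$
After decreasing $\bar\eta$, the segment from $z_t$ to $\tilde z$ lies in $\{\|z\|\ge\bar r/4\}$. On this set, $Q(z)\ge(1+\|z\|^2)/C$. The function $(Q+l)^{-q}$ and its Hessian are also bounded there, uniformly in $l\ge0$.

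By (8) and (9), $X_{t+1}\ge(1-C\eta_t^2)(Q(\tilde z)+l)$. Since $\mathbb E_t\tilde z=z_t$, Taylor's formula gives $\mathbb E_tX_{t+1}^{-q}\le X_t^{-q}+C\eta_t^2$. As $X_t^{-q}\le C$ in this case, (10) follows.

Next, (8) gives $\mathbb E_t\|z_{t+1}\|^2\le(1-c\eta_t^2)\|z_t\|^2+C\eta_t^2$. Thus $Y_t=X_t^{-q}+\|z_t\|^2$ satisfies
$$\lambda Y_t\le C+\eta_t^{-2}(Y_t-\mathbb E_tY_{t+1}).$$
Summation by parts and Lemma 1 give
$$\lambda\sum_{t\le T}\mathbb EY_t\le CT+K_0\sum_{t\le T}\mathbb E[\eta_tY_t].$$

Induction on (2) shows that $\|e_t\|\le C\eta_t^{-2}$. So $Y_t$ is bounded by a constant whenever $K_0\eta_t>\lambda/2$, and hence $K_0\eta_tY_t\le\frac\lambda2Y_t+C$ always. We conclude that $\sup_T\mathbb EY_\zeta<\infty$, which proves the first claim.

If $\|v_t\|\le\delta$ and $\eta_t\le\delta$, then $X_t\le C\delta^2$. Markov's inequality and $\eta_t\to0$ give the second claim. ∎

**Lemma 7.** *Under (C1)–(C3) with $\iota=1$, we have $\mathbb E\exp(ij\theta_\zeta^{(1)})\to0$ for every integer $j\ne0$.*

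*Proof.* By Lemma 6 and Cauchy–Schwarz, $\mathbb E|x_\zeta|\le C$ and
$$\mathbb E\big[\eta_\zeta(1+|x_\zeta|+r_\zeta)\big]\to0.\tag{11}$$

*Step 1: the step is rarely close to a multiple of $2\pi/j$.* Fix a small $\delta>0$. Choose a smooth $2\pi$-periodic function $B$ with
$$\mathbf 1\{|e^{ijx}-1|\le2\delta\}\le B(x)\le\mathbf 1\{|e^{ijx}-1|\le3\delta\}.$$
Its mean $\bar B$ is at most $C\delta$. Let $U$ be a periodic function with $U''=B-\bar B$. Then $|U'|\le C\delta$.

Expand $U(x_{t+1})$ around $(1-\beta_{t+1})x_t$, using (8). This gives
$$\frac{\mathbb E_tU(x_{t+1})-U(x_t)}{\eta_t^2}\ge\tfrac12B(x_t)\,\mathbb V_t[D^{(1)}_{t+1}]-C\delta(1+|x_t|)-C_\delta\eta_t(1+|x_t|),$$
where only $C_\delta$ depends on $\delta$. Average over $t\le T$ and take expectations. By (5), the left side is at most $C_\delta T^{-1/3}$. Hence (C3) and (11) yield
$$\limsup_T\mathbb E\big[B(x_\zeta)\min(\|v_\zeta\|^2,1)\big]\le C\delta .$$
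Split according to whether $\|v_\zeta\|\le\delta^{1/4}$. Lemma 6 and $|x_t-v_t^{(1)}|\le A\eta_t$ then give
$$\limsup_T\mathbb P\big(|e^{ijv_\zeta^{(1)}}-1|\le\delta\big)\le C\delta^{1/2}+C\delta^{q/2}.\tag{12}$$

*Step 2: the phase averages out.* Let $\phi_t=\exp(ij\theta_t^{(1)})$, so that $\phi_{t+1}-\phi_t=\phi_t(e^{ijv_t^{(1)}}-1)$. The function
$$h(x)=\frac{e^{-ijx}-1}{\max(|e^{ijx}-1|^2,\delta^2)}$$
is bounded and Lipschitz. The product $h(v_t^{(1)})(\phi_{t+1}-\phi_t)$ has modulus at most $1$, and it equals $\phi_t$ whenever $|e^{ijv_t^{(1)}}-1|>\delta$.

By summation by parts and (9),
$$\Big|\sum_{t\le T}h(v_t^{(1)})(\phi_{t+1}-\phi_t)\Big|\le C_\delta\Big(1+\sum_{t\le T}\eta_tr_t\Big).$$
The right side has expectation $o(T)$ by (11). So $\limsup_T|\mathbb E\phi_\zeta|$ is at most twice the bound in (12). Let $\delta\to0$. ∎

### A.3 Non-Convergence of IS-MBPG and HA-MBPG

We need three elementary facts. Let $s$ be uniform on the unit sphere of $\mathbb R^d$, and let $a_1,a_2\ge0$ and $y\in\mathbb R^{d-1}$. Then
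$$\mathbb E[ss^\top\langle s,v\rangle^2]=\frac{\|v\|^2\mathbf I+2vv^\top}{d(d+2)},\qquad \chi(a_1\mathbf I+2a_2yy^\top)=\frac{d-3}2a_1-a_2\|y\|^2,\tag{13}$$
$$\mathbb E\big[(s^{(1)})^2\sin^2(\langle s,v\rangle/2)\big]\ge\min(\|v\|^2,1)/C.\tag{14}$$
For $\|v\|\le1$, (14) follows from (13) and $\sin^2(x/2)\ge x^2/\pi^2$. For $\|v\|\ge1$, the left side is positive and continuous. It tends to $1/(2d)$ at infinity, because the Fourier transform of a smooth measure on the sphere vanishes at infinity.

*Proof of Theorem 4.* Let $\mathcal R_0$ be the first reward, so $\mathcal R_0^2=R^2$ almost surely. Under $p(\cdot|\theta)$, the angles $\psi_h=a_h-\langle s_h,\theta\rangle$ are independent with density $f$, and are independent of the states. Write $f_1=f'/f$ and $f_2=f''/f$. Then
$$g(\tau|\theta)=-\mathcal R_0s_0f_1(\psi_0),$$
$$\hat\nabla^2(\theta,\tau)v=\mathcal R_0s_0\Big[\langle s_0,v\rangle f_2(\psi_0)+f_1(\psi_0)\sum_{h\ge1}\langle s_h,v\rangle f_1(\psi_h)\Big].\tag{15}$$
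By parity, $\mathbb Ef_1=\mathbb Ef_1f_2=0$. Both $I_1=\mathbb Ef_1^2$ and $I_2=\mathbb Ef_2^2$ lie in $[I_-,I_+]$.

*Part 1).* We have $\mathbb E\langle s_0,v\rangle^2\le\frac{d+1}{d^2}\|v\|^2$. So (15) gives $\mathbb E\|\hat\nabla^2v\|^2\le2bc_+\|v\|^2$. This bounds $\Lambda_0$, and also $\Lambda$ for the HA pair.

For the IS pair, factor the weight as $w_0\bar w$, where $w_0$ comes from step $0$. The factor $\bar w$ has mean one and is independent of step $0$. With $x=\langle s_0,v_t\rangle$,
$$D=-\mathcal R_0s_0\Big[\frac{f'(\psi_0)-f'(\psi_0+x)}{f(\psi_0)}+(1-\bar w)\frac{f'(\psi_0+x)}{f(\psi_0)}\Big].\tag{16}$$
The two terms in the bracket are orthogonal. Given $s_0$, the first has second moment between $4I_-\sin^2(x/2)$ and $I_+x^2$. The second has second moment at most $I_+\mathbb V[\bar w]$. When $H=2$,
$$\mathbb V[\bar w]=\mathbb E\int\frac{(f(\psi+\langle s_1,v_t\rangle)-f(\psi))^2}{f(\psi)}\,d\psi\le\frac{I_+\|v_t\|^2}{d}.$$
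Hence $\mathbb E\|D\|^2\le2bc_+\|v_t\|^2$ in that case.

The on-policy variance of $Pg$ is a positive constant. Density ratios are bounded, so the variance of $g(\tau|\theta_{t+1})$ is bounded below under every sampling policy. Thus $\mathbb E_tG_{t+1}^2\ge1/C$, which gives (3).

*Condition (C1).* The last bound gives $\sum_tG_t^2=\infty$ almost surely, by the conditional Borel–Cantelli lemma. So $\eta_t\to0$. The bounds on $\tilde g$ and $D$ follow from (15), (16) and the boundedness of the weights.

*Condition (C2).* Write $v=v_t$, $y=Pv$ and $\beta=\beta_{t+1}$. Let
$$Z=\hat\nabla^2(\theta,\tau)v+\beta g(\tau|\theta),$$
where $\theta$ is the parameter from which $\tau$ is sampled. The vector $PZ$ has mean zero, and it vanishes in the signal state. For every $\theta$, (13) and (15) give
$$\operatorname{Cov}(PZ)=(1-d^{-2})R^2\Big[I_2\frac{\|v\|^2\mathbf I+2yy^\top}{d(d+2)}+(H-1)I_1^2\frac{\|v\|^2}{d^2}\mathbf I+\frac{I_1\beta^2}{d}\mathbf I\Big].$$
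Using (13) again, together with $\|y\|\le\|v\|$ and $\frac{d-3}{d^2}\ge\frac{d-5}{d(d+2)}$, we get
$$\chi\big(\operatorname{Cov}(PZ)/b\big)\ge c_-\|v\|^2+\beta^2/C .$$

The map $\vartheta\mapsto w(\tau|\vartheta,\theta)g(\tau|\vartheta)$ has uniformly bounded first and second derivatives. By (1), a single sample therefore satisfies
$$(1-\beta)D+\beta\tilde g=Z+O(\beta\|v\|+\iota\|v\|^2),$$
with $\iota=1$ for IS and $\iota=0$ for HA. When $\iota r_t\le1$, it follows that
$$\Sigma_t=\operatorname{Cov}(PZ)/b+O\big(r_t^2(\beta+\iota r_t)\big).$$
Since $\chi$ is Lipschitz and $c<c_-$, condition (C2) holds.

*The IS pair.* Here $D$ is bounded. Given a noise state, it has mean zero. By (16), its first coordinate then has second moment at least
$$4R^2I_-\,\mathbb E\big[(s^{(1)})^2\sin^2(\langle s,v_t\rangle/2)\big].$$
So (14) gives (C3). Lemma 6 proves part 3). Lemma 7 shows that every nontrivial Fourier coefficient of the law of $\theta_\zeta^{(1)}\bmod2\pi$ tends to zero, so this law converges to the uniform one.

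*The HA pair.* Lemma 5 proves part 3). In particular, $\eta_{t+1}\|v_t\|\to\infty$ almost surely.

Condition on everything in the first $t+1$ iterations, except the last action of one trajectory in the batch defining $D_{t+1}$. Because $H\ge2$, this determines $G_{t+1}$ and $\eta_{t+1}$. By (15),
$$\theta_{t+2}^{(1)}=(\text{a determined quantity})+\Xi_tf_1(\psi_{H-1})+O(\eta_t^3),$$
where
$$\Xi_t=\frac{\eta_{t+1}(1-\beta_{t+1})}b\,\mathcal R_0\,s_0^{(1)}f_1(\psi_0)\,\langle s_{H-1},v_t\rangle .$$

Given the first $t$ iterations and $v_t\neq0$, the variable $|s_0^{(1)}f_1(\psi_0)\langle s_{H-1},v_t\rangle|/\|v_t\|$ has a fixed law with no atom at zero. Hence $|\Xi_t|\to\infty$ in probability.

The function $f_1$ is analytic and nonconstant, so $f_1(\psi_{H-1})$ has a density. Its characteristic function $\varphi$ therefore vanishes at infinity. For each integer $j\ne0$,
$$\big|\mathbb E\exp(ij\theta_{t+2}^{(1)})\big|\le\mathbb E|\varphi(j\Xi_t)|+C|j|\,\mathbb E\eta_t^3\to0 .$$
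So the limit law is again uniform.

For both pairs, the two limits in part 2) are the averages of $A\cos x$ and $A|\sin x|$ over the circle. ∎

### A.4 The Critical Constant of STORM

*Proof of Theorem 5.* For 1), we have $\Lambda\le\ell$, and (3) holds with $\Gamma=1$ for the adaptive rule. Apart from these facts, the proofs of Theorems 1 and 2 use only the recursion (2), bounded sample gradients, and a bounded smooth objective. They apply unchanged.

For 2), let $q_1,\dots,q_d$ be a uniformly random orthonormal basis, and let $\omega_1,\dots,\omega_d$ be independent uniform angles. Set
$$F(\theta,\xi)=A\cos\theta^{(1)}+\sum_{i=1}^d\phi(\langle q_i,\theta\rangle+\omega_i),$$
where $\phi$ is smooth and $2\pi$-periodic, with mean zero and $|\phi''|\le\ell-A$. Every sample is $\ell$-smooth, the gradients are uniformly bounded, and $J(\theta)=A\cos\theta^{(1)}$.

Let $\mu_1$ and $\mu_2$ be the means of $(\phi')^2$ and $(\phi'')^2$. Taking $\phi''$ close to a square wave brings $\mu_2$ arbitrarily close to $(\ell-A)^2$. We can therefore choose $A>0$, $\phi$ and $d$ such that
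$$c<\mu_2\,\frac{d-5}{2(d+2)} .$$

Condition (C1) holds, because the sample gradients have variance $d\mu_1>0$.

For (C2), let $Z=\nabla^2F\,v+\beta\nabla F$. The functions $\phi'$, $\phi''$ and $\phi'\phi''$ have mean zero, so (13) gives
$$\operatorname{Cov}(PZ)=\mu_2\frac{\|v\|^2\mathbf I+2yy^\top}{d+2}+\mu_1\beta^2\mathbf I .$$
As in Section A.3, $(1-\beta)D+\beta\tilde g=Z+O(\beta\|v\|+\|v\|^2)$. By (13) and the choice of $d$, condition (C2) holds with $\iota=1$.

For (C3), the correction $D$ is bounded. Choose $n\ne0$ at which $\phi'$ has a nonzero Fourier coefficient. By Parseval's identity,
$$\mathbb V_t[D^{(1)}]\ge\frac1C\,\mathbb E\big[(q_1^{(1)})^2\sin^2(n\langle q_1,v_t\rangle/2)\big].$$
Now (14) gives (C3), and Lemma 7 completes the proof. ∎
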